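# THE EXACT TAIL EXPONENT FOR WEIGHTED SUMS OF ANA ERRORS AND THE MINIMAX UNIFORM RISK IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider centered asymptotically negatively associated (ANA) errors with bounded moments of order $p>2$, asymptotic variance at most $\sigma^2$, and coefficients $\rho^-(k)\le e^{-L(k)}$. The function $L$ obeys a regularity condition that allows polynomial as well as arbitrarily slow rates. For sums of $n$ terms with normalized nonnegative weights of bounded variation, we show that the largest possible probability of a deviation $\sigma x$, $x\ge1$, is
$$\exp\Big\{-\min_{k=1,2,\dots}\Big[\frac{x^2}{2k}+(k-1)L(n)\Big]\Big\}+n^{1-p/2}x^{-p},$$
up to multiplicative constants and a factor arbitrarily close to 1 in the exponent. We then consider regression with equally spaced design, Hölder smoothness $s$ and $p>2+1/s$. The minimax uniform risk on an interior interval has order $\{(\log n+\log^2n/L(n))/n\}^{s/(2s+1)}$, and the wavelet estimator attains this order. For $s\le1$ we find the exact constant. Under the rate $k^{-a}$ it equals the constant for independent Gaussian errors if and only if $a\ge1/(4s)$.

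**Mathematics Subject Classification.** 60E15, 60F10, 62G08, 62C20.

*Keywords and phrases:* Asymptotically negatively associated random variables, interlaced mixing, Fuk–Nagaev inequality, wavelet estimator, minimax risk.

## 1. Introduction

A Berry–Esseen bound controls the absolute error of a normal approximation. To control a curve estimator at many points at once, one also needs to know how far into the tails the Gaussian bound remains valid, and what replaces it afterwards. This paper answers these questions, on the logarithmic scale, for asymptotically negatively associated errors.

We work with the model
$$Y_{ni}=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $g$ is an unknown function on $[0,1]$. Given a scaling function $\varphi$, the wavelet estimator of Antoniadis *et al.* [1] is
$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{(i-1)/n}^{i/n}E_m(t,u)\,du,\qquad E_m(t,u)=2^m\sum_{j\in\mathbb Z}\varphi(2^mt-j)\varphi(2^mu-j).\tag{1.2}$$

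For independent errors and smoothness $s$, the optimal uniform rate is $(\log n/n)^{s/(2s+1)}$; see Stone [15]. Korostelev [11] found the exact constant for Gaussian errors and $s\le1$, and Donoho [7] treated all $s$ in the white noise model. Chen and Christensen [5] obtained the same rate for wavelet series estimators with martingale difference errors.

We recall two notions of dependence. The first was studied by Bradley [2], and the second is due to Zhang and Wang [21].

**Definition 1.1.** For a sequence $\{X_i\}$, let $\rho^*(k)$ be the supremum of
$$\operatorname{Corr}\big(f_1(X_i,i\in S),\,f_2(X_j,j\in T)\big)\tag{1.3}$$
over finite sets $S,T$ with $\operatorname{dist}(S,T)\ge k$ and square integrable $f_1,f_2$. The sequence is *$\rho^*$-mixing* if $\rho^*(k)\to0$.

**Definition 1.2.** Let $\rho^-(k)$ be the positive part of the same supremum, taken only over coordinatewise nondecreasing $f_1,f_2$. The sequence is *asymptotically negatively associated* (ANA) if $\rho^-(k)\to0$.

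The ANA class contains the $\rho^*$-mixing sequences. It also contains the negatively associated sequences of Joag-Dev and Proschan [10], for which $\rho^-(1)=0$.

Moment inequalities for $\rho^*$-mixing sequences were proved by Bryc and Smoleński [4] and Utev and Peligrad [17], and for ANA sequences by Zhang and Wang [21] and Wang and Lu [18]. Zhang [20] proved central limit theorems. Wang and Zhang [19] obtained a Berry–Esseen theorem and a law of the iterated logarithm. Tang *et al.* [16], whose paper is our starting point, gave a Berry–Esseen bound for $\hat g_n(t)$ under ANA errors with summable coefficients.

Less is known about tails. Shao [14] showed that negatively associated variables satisfy the classical exponential inequalities, including those of the type of Fuk and Nagaev [8]. For other notions of weak dependence, Rio [13], Merlevède *et al.* [12] and Jirak [9] obtained deviation bounds or Cramér type theorems under quantitative decay conditions. We know of no result that identifies the tail exponent for ANA or $\rho^*$-mixing sequences.

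We show that, for regular weights and mixing rates, the worst-case exponent is
$$J(x,L)=\min_{k=1,2,\dots}\Big\{\frac{x^2}{2k}+(k-1)L\Big\},\qquad x\ge0,\ L>0,\tag{1.4}$$
where $e^{-L}$ bounds the mixing coefficient at a distance equal to the length of the sum. The function $J$ equals $x^2/2$ exactly when $x\le2\sqrt L$. It is not convex, and it grows like $x\sqrt{2L}$ at infinity. Its $k$th branch describes an event of probability $e^{-(k-1)L}$ on which the variance of the sum is multiplied by $k$. As a consequence, slow polynomial mixing enlarges Korostelev's constant, and subpolynomial mixing changes Stone's rate.

The proof uses the random splitting of the index set from [2, 4]. The new steps are a nonlinear recursion for tail probabilities that loses nothing in the exponent, and a stationary sequence that attains it. In the application to regression, the kernel and the bump functions for $s\le1$ are Korostelev's.

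Section 2 gives the assumptions and results, and Section 3 gives examples. The results are proved in Section 4, and the lemmas in Appendix A.

## 2. Main results

The letters $c,C$ denote positive constants that may change from line to line, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$ for large $n$. We write $\|X\|_q=(E|X|^q)^{1/q}$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The Euclidean norm of a vector is $|\cdot|$. The variable $Z$ is standard normal, with distribution function $\Phi$.

Fix $p>2$, $\sigma>0$, $M\ge\sigma\|Z\|_p$ and nonnegative numbers $d_k\to0$. Fix also a nondecreasing function $L:[1,\infty)\to[0,\infty)$ such that
$$L(t)\to\infty,\qquad \lim_{b\uparrow1}\liminf_{t\to\infty}\frac{L(t^b)}{L(t)}=1.\tag{2.1}$$
We make the following assumptions on $\{\varepsilon_i,i\in\mathbb Z\}$.

**(A1)** $E\varepsilon_i=0$ and $\|\varepsilon_i\|_p\le M$ for all $i$.

**(A2)** $\operatorname{Var}(\varepsilon_{j+1}+\dots+\varepsilon_{j+k})\le(\sigma^2+d_k)k$ for all $j$ and $k\ge1$.

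**(A3)** $\rho^-(k)\le e^{-L(k)}$ for all $k\ge1$.

Let $\mathcal E$ be the class of sequences satisfying **(A1)**–**(A3)**. Let $\mathcal E^*\subset\mathcal E$ be the subclass in which **(A3)** holds for $\rho^*$.

**Remark 2.1.** Stationarity is not assumed. For weakly stationary errors, $\sigma^2$ may be taken to be the long-run variance whenever this exists and is positive. The restriction on $M$ only ensures that $\mathcal E^*$ contains independent $N(0,\sigma^2)$ errors.

Every ANA sequence satisfies **(A3)** for some $L$ as in (2.1). Indeed, choose integers $t_j\ge2$ with $t_{j+1}\ge t_j^2$ and $\rho^-(t_j)\le e^{-j}$, and put $L(t)=\#\{j\ge1:t_j\le t\}$.

Condition (2.1) implies that $L(t')/L(t)\to1$ when $t\to\infty$ and $\log t'/\log t\to1$. It also implies $L(t^b)\asymp L(t)$ for each $b>0$.

For $A\ge2$, let $\mathcal W(n,A)$ be the set of real sequences $w$ that vanish outside $n$ consecutive integers and satisfy
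$$|w|\le1,\qquad\sum_{i\in\mathbb Z}|w_{i+1}-w_i|\le A/\sqrt n .$$
This covers normalized partial sums and the usual kernel and wavelet weights.

**Theorem 2.2.** *Let $0<\eta<1$ and $A\ge2$. There are $c,C,n_0$, depending only on $\eta$, $A$ and the parameters of $\mathcal E$, such that the following holds for $n\ge n_0$, $x\ge1$ and $w\in\mathcal W(n,A)$.*

*(i) Suppose that $\{\varepsilon_i\}\in\mathcal E$ and all $w_i\ge0$, or that $\{\varepsilon_i\}\in\mathcal E^*$. Then*
$$P\Big(\Big|\sum_iw_i\varepsilon_i\Big|>\sigma x\Big)\le C\Big[e^{-(1-\eta)J(x,L(n))}+n^{1-p/2}x^{-p}\Big].\tag{2.2}$$

*(ii) If $|w|=1$, there is a strictly stationary sequence in $\mathcal E^*$ for which*
$$P\Big(\Big|\sum_iw_i\varepsilon_i\Big|>\sigma x\Big)\ge c\Big[e^{-(1+\eta)J(x,L(n))}+n^{1-p/2}x^{-p}\Big].\tag{2.3}$$

The sequence in (ii) may depend on $n$, $w$ and $x$. For polynomial rates, one sequence suffices. Put $S_n=\varepsilon_1+\dots+\varepsilon_n$.

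**Corollary 2.3.** *Let $a>0$. Suppose that the $\varepsilon_i$ are centered, $\sup_i\|\varepsilon_i\|_q<\infty$ for every finite $q$, **(A2)** holds, and $\rho^-(k)=O(k^{-a})$. Then for every $z>0$,*
$$\limsup_{n\to\infty}\frac{\log P(|S_n|>\sigma z\sqrt{n\log n})}{\log n}\le-J(z,a).$$
*For every $\eta>0$ there is a strictly stationary sequence with these properties, and with $\rho^*(k)=O(k^{-a})$, for which the corresponding lower limit is at least $-(1+\eta)J(z,a)$ for all $z>0$. In particular, the Gaussian upper bound $-z^2/2$ holds for all such sequences if and only if $z^2\le4a$.*

For bounded variables, the same method gives an inequality that needs neither a mixing rate nor regular weights.

**Theorem 2.4.** *For $0<\eta<1$ there are $L_0$ and $C$, depending only on $\eta$, with the following property. Let $X_1,\dots,X_n$ be centered, with $|X_i|\le c_i$ and $\rho^-(N)\le e^{-L}$ for an integer $N\ge1$ and a number $L\ge L_0$. Then for all $x\ge0$,*
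$$P\Big(\Big|\sum_iX_i\Big|>x\Big(2N\sum_ic_i^2\Big)^{1/2}\Big)\le CNe^{-(1-\eta)J(x,L)}.$$

Since $J(x,L)\ge x\sqrt{2L}-L$, the normalized sums of every bounded centered ANA sequence have uniformly exponential tails.

We now turn to model (1.1). Let $s,H>0$ and $r=\lceil s\rceil-1$. Let $\Sigma(s,H)$ consist of the functions with $|g^{(r)}(t)-g^{(r)}(u)|\le H|t-u|^{s-r}$ and, if $s>1$, with $|g'|\le H$. Fix a nondegenerate compact interval $D\subset(0,1)$ and define
$$R_n=\inf_{\tilde g}\ \sup_{g\in\Sigma(s,H)}\ \sup_{\{\varepsilon_i\}\in\mathcal E}E\sup_{t\in D}|\tilde g(t)-g(t)|,$$
where the infimum is over all estimators. For the wavelet estimator we assume:

**(A4)** $\varphi$ has compact support and bounded variation, and $\int E_0(t,u)u^j\,du=t^j$ for all $t$ and $0\le j\le r$.

This holds for the Haar function if $s\le1$, and for Daubechies functions of high enough order in general. Put
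$$\lambda_n=\frac{\log n}{2s+1},\qquad L_n=L\big(n^{2s/(2s+1)}\big),\qquad x_n^2=\max_{k=1,2,\dots}2k\{\lambda_n-(k-1)L_n\},\tag{2.4}$$
$$h_n=\Big(\frac{\sigma^2x_n^2}{\kappa H^2n}\Big)^{1/(2s+1)},\qquad\kappa=\frac{4s^2}{(s+1)(2s+1)}.\tag{2.5}$$

**Theorem 2.5.** *Suppose that $p>2+1/s$.*

*(i) We have*
$$R_n\asymp h_n^s\asymp\Big\{\frac1n\Big(\log n+\frac{\log^2n}{L(n)}\Big)\Big\}^{s/(2s+1)}.$$
*Under **(A4)**, the estimator (1.2) with $2^{-m}\asymp h_n$ attains this order.*

*(ii) If $s\le1$, then $R_n=(1+o(1))Hh_n^s$.*

*Both statements remain true if $\mathcal E$ is replaced by the strictly stationary members of $\mathcal E^*$.*

**Remark 2.6.** In contrast with [16], the coefficients $\rho^-(k)$ need not be summable, and no separate decay of negative covariances is assumed. Theorem 2.2 determines the exponent, but it is not a theorem on the ratio to the normal tail. The estimators in Theorem 2.5 use the parameters of the class, and the constant for $s>1$ is not determined here.

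## 3. Examples

**Case 1.** Let $L(t)=a\log t$, so that $\rho^-(k)\le k^{-a}$. Then $L_n=2as\lambda_n$ and
$$x_n^2=2\lambda_n\Lambda,\qquad\Lambda=\max_{k=1,2,\dots}k\{1-2as(k-1)\}.$$
For $s\le1$, Korostelev's risk is $Hh_n^s$ with $\Lambda$ replaced by 1. Dependence therefore multiplies the risk by $\Lambda^{s/(2s+1)}$, and $\Lambda=1$ if and only if $a\ge1/(4s)$. Table 1 evaluates this formula.

TABLE 1. The limiting risk ratio for $s=1$.

| $a$ | $\ge1/4$ | $1/8$ | $1/16$ | $1/32$ |
|---|---|---|---|---|
| $\Lambda$ | 1 | 1.5 | 2.5 | 4.5 |
| $\Lambda^{1/3}$ | 1 | 1.145 | 1.357 | 1.651 |

**Case 2.** If $L(t)=o(\log t)$, then $x_n^2\sim\lambda_n^2/(2L_n)$, and no estimator attains the classical rate over $\mathcal E$. For example, the mixing rate $(\log k)^{-a}$ gives
$$R_n\asymp\Big(\frac{\log^2n}{n\log\log n}\Big)^{s/(2s+1)}.$$

## 4. Proofs of main results

The first lemma is known. The other four are proved in Appendix A.

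**Lemma 4.1** (Wang and Lu [18]; see also [21]). *For each $q\ge2$ there is $r_q>0$ such that centered variables with $\rho^-(N)\le r_q$ satisfy*
$$E\Big|\sum_iX_i\Big|^q\le C\Big\{\sum_iE|X_i|^q+\Big(\sum_iEX_i^2\Big)^{q/2}\Big\}$$
*for all finite sums, with $C$ depending only on $q$ and $N$.*

The coefficients $\rho^-$ do not increase under nondecreasing transformations of the variables, or under a simultaneous change of sign. Hence the lemma applies to centered transforms that are all nondecreasing or all nonincreasing. By separating positive and negative coefficients, it also applies to linear combinations of such transforms.

**Lemma 4.2.** *Let $L>0$ and $0<\theta\le1$.*

*(i) $\theta^2J(x,L)\le J(\theta x,L)\le\theta J(x,L)$, and $J(x,\theta L)\ge\theta J(x,L)$.*

*(ii) $J(\cdot,L)$ is strictly increasing and Lipschitz with constant $2\sqrt L$, and $\min(x^2/2,L)\le J(x,L)\le x^2/2$.*

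*(iii) For large $n$, $J(x_n,L_n)=\lambda_n$ and $x_n^2\asymp\lambda_n+\lambda_n^2/L_n$.*

The next lemma is the main step of the upper bounds.

**Lemma 4.3.** *For $0<\beta<1$ there are $L_0,C_0$, depending only on $\beta$, with the following property. Let $\xi=(\xi_1,\dots,\xi_\nu)$ be square integrable with $\rho^-(1)\le e^{-L}$, where $L\ge L_0$. Let $\xi'$ be an independent copy of $\xi$, and put*
$$W=\sum_j\xi_j,\qquad\delta=P\big(|a\xi+b\xi'|^2>a^2+b^2\text{ for some }a,b\in\mathbb R\big).$$
*Then for all $x\ge0$,*
$$P(W>x+C_0\|W\|_2)\le e^{-\beta J(x,L)}+160\,\delta .$$

The lower bounds use the following construction. Fix $0<\tau<1$, $0<\mu\le1/2$, $n\ge2$, and a unit vector $w$ supported on $n$ consecutive integers. Let $Z_j,\zeta_j,I_j,K_j$, $j\in\mathbb Z$, be independent, where:

- $Z_j$ and $\zeta_j$ are standard normal;
- $I_j$ is Bernoulli with mean $1/n$;
- $P(K_j=k)=(1-\mu)\mu^k$ for $k=0,1,\dots$.

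Call $j$ *active* if $I_j=1$ and $I_i=0$ for $j-n<i<j$. Active sites are at least $n$ apart, so the translates $w^{(j)}=(w_{i-j})_i$ at active sites have disjoint supports. Set
$$V_i=\sum_{j\text{ active}}\sqrt{\tau K_j}\,\zeta_j\,w_{i-j},\qquad X_i=Z_i+V_i.\tag{4.1}$$
This sequence is centered and strictly stationary.

**Lemma 4.4.** *Put $C_\tau=10+(1-\tau^2)^{-1/4}$.*

*(i) The sequence $\{X_i\}$ has $\rho^*(1)\le C_\tau\mu$ and $\rho^*(2n)=0$.*

*(ii) $\operatorname{Var}(\sum_ia_iV_i)\le2\mu\sum_ia_i^2$, and $\|V_i\|_q\le C(q)\mu^{1/q}$ for $q\ge2$.*

*(iii) Let $0<\delta<1$ and $k\ge1$. With probability at least $\delta\mu^{k-1}/6$, some $j\in[0,\delta n]$ is active and has $K_j=k-1$.*

*(iv) If $w\in\mathcal W(n,A)$ and $j\ge0$, then $1-\langle w,w^{(j)}\rangle^2\le A^2j/n$.*

By (i) and (ii), for all large $n$, uniformly in $w$,
$$\{\sigma\sqrt\tau X_i\}\in\mathcal E^*\qquad\text{when }\mu=e^{-L(2n)}/C_\tau.\tag{4.2}$$

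**Lemma 4.5.** *Let $p>2+1/s$, $N=n^{2s/(2s+1)+o(1)}$ and $\log\nu\le(1+o(1))\lambda_n$. Let $T_1,\dots,T_\nu$ be weighted sums of the errors with nonnegative weights in $\mathcal W(N,A)$. Then, uniformly over $\mathcal E$,*
$$E\max_{l\le\nu}|T_l|\le(1+o(1))\sigma x_n.$$

**Proof of Theorem 2.2(i).** By scaling, assume $\sigma=1$. Choose $\beta<1$ with $\beta^8\ge1-\eta$. By (2.1), choose $b\in(2/p,1)$ such that $L(n^{b^2})\ge\beta L(n)$ for large $n$. Put
$$N=\lceil n^b\rceil,\qquad\ell=\lceil n^{b^2}\rceil,\qquad\gamma=b(1-b).$$
Then $N/n+\ell/N\le Cn^{-\gamma}$. Note that $|w_i|\le A/\sqrt n$. All estimates below are uniform over the class.

*Truncation.* Let $\varepsilon_i'$ be the centered version of $\max(-\sqrt N,\min(\varepsilon_i,\sqrt N))$, and let $\varepsilon_i''=\varepsilon_i-\varepsilon_i'$. Both are centered nondecreasing functions of $\varepsilon_i$. For $q\ge2$,
$$E|\varepsilon_i'|^q\le CN^{(q-2)/2},\qquad E|\varepsilon_i''|^p\le C,\qquad E(\varepsilon_i'')^2\le CN^{-(p-2)/2}.$$
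Put $S''=\sum_iw_i\varepsilon_i''$. Lemma 4.1 and $bp>2$ give
$$E|S''|^p\le C\big(n^{1-p/2}+N^{-p(p-2)/4}\big)\le Cn^{1-p/2}.\tag{4.3}$$

*Blocking.* Cover the support of $w$ by $\nu\le2n/N$ consecutive intervals, each consisting of a block $Q_j$ of length $N$ and a gap of length $\ell$. Let $v_j$ be a value of $w$ on $Q_j$ of least absolute value, so that $N\sum_jv_j^2\le1$. Set
$$\xi_j=v_j\sum_{i\in Q_j}\varepsilon_i',\qquad W=\sum_j\xi_j,\qquad U=\sum_iw_i\varepsilon_i'-W.$$
The coefficients of $U$ are bounded by $A/\sqrt n$. The sum of their squares is at most $A^2N/n+2A^2\ell/N$, the two terms coming from the blocks and the gaps. Lemma 4.1 therefore gives, for each fixed $q\ge2$,
$$\|U\|_q\le Cn^{-\gamma/2},\qquad\|\xi_j\|_q\le C\sqrt{N/n}.\tag{4.4}$$
It also gives $\|\sum_{i\in Q_j}\varepsilon_i''\|_2=o(\sqrt N)$. Together with **(A2)**, this yields
$$\sum_jE\xi_j^2\le1+o(1).\tag{4.5}$$

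Under either hypothesis of (i), the vector $\xi$ has $\rho^-(1)\le e^{-L(\ell)}\le e^{-\beta L(n)}$. So Lemma 4.1 applies to $\xi$ for large $n$, and $\|W\|_q\le C$. Applying it separately to the centered versions of $(\xi_j^+)^2$ and $(\xi_j^-)^2$, we get
$$\big\||\xi|^2-E|\xi|^2\big\|_q\le C\sqrt{N/n}.\tag{4.6}$$
Applying it conditionally on an independent copy $\xi'$, we get
$$E|\langle\xi,\xi'\rangle|^q\le C(N/n)^{q/2}E|\xi'|^q\le C(N/n)^{q/2}.\tag{4.7}$$

*The tail bound.* The largest eigenvalue of the Gram matrix of $\xi,\xi'$ is at most $\max(|\xi|^2,|\xi'|^2)+|\langle\xi,\xi'\rangle|$. Take $q=4p/\gamma$. By (4.5)–(4.7) and Markov's inequality, this eigenvalue exceeds $\beta^{-2}$ with probability at most $Cn^{-2p}$. By (4.4), also $P(|U|>1)\le Cn^{-2p}$.

Apply Lemma 4.3 to $\beta\xi$ and $-\beta\xi$. If $x$ exceeds a suitable constant, then $\beta^2x\ge\beta^3x+C_0\|W\|_2$, and Lemma 4.2(i) gives
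$$P(|W|>\beta x)\le2e^{-\beta J(\beta^3x,\beta L(n))}+Cn^{-2p}\le2e^{-\beta^8J(x,L(n))}+Cn^{-2p}.$$
Enlarge the constant so that $(1-\beta)x\ge2$. Since $\sum_iw_i\varepsilon_i=W+U+S''$,
$$P\Big(\Big|\sum_iw_i\varepsilon_i\Big|>x\Big)\le P(|W|>\beta x)+P(|U|>1)+P\big(|S''|>(1-\beta)x/2\big).$$
If $x\le n$, then $n^{-2p}\le n^{1-p/2}x^{-p}$, and (2.2) follows using (4.3). If $x>n$, use (4.3) and $P(|W+U|>x/2)\le Cx^{-2p}\le Cn^{-p}x^{-p}$. For bounded $x$, (2.2) holds after enlarging $C$, because $J\le x^2/2$. □

**Proof of Theorem 2.2(ii).** It suffices to attain each term of (2.3) separately. We use the elementary bound
$$1-\Phi(z)\ge c(\tau)e^{-z^2/(2\tau)},\qquad z\ge0,\quad0<\tau<1.\tag{4.8}$$

For the first term, choose $\tau$ with $\tau^{-4}\le1+\eta$ and take the errors (4.2). Let $k$ attain the minimum in $J(x,L(n))$, and let $\delta=(1-\tau)/A^2$. Given $I=(I_j)$ and $K=(K_j)$, the sum $\sum_iw_iX_i$ is centered normal with variance
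$$1+\tau\sum_{j\text{ active}}K_j\langle w,w^{(j)}\rangle^2 .$$
On the event of Lemma 4.4(iii), part (iv) shows that this is at least $1+\tau^2(k-1)\ge\tau^2k$. For large $n$ we have $\log(1/\mu)\le\tau^{-4}L(n)$. Hence
$$P\Big(\Big|\sum_iw_i\varepsilon_i\Big|>\sigma x\Big)\ge c\mu^{k-1}\Big\{1-\Phi\Big(\frac{x}{\sqrt{\tau^3k}}\Big)\Big\}\ge ce^{-\tau^{-4}J(x,L(n))}.$$

For the second term, put $\pi=(2x\sqrt n)^{-p}$. Take independent errors equal to $\pm2\sigma x\sqrt n$ with probability $\pi/2$ each, and to 0 otherwise. They belong to $\mathcal E^*$, and $n\pi\le1/4$. Since $|w|=1$ and $w_i^2\le A^2/n$, at least $n/(2A^2)$ indices have $w_i^2\ge1/(2n)$. The deviation occurs if exactly one of the $n$ errors is nonzero and its index is one of these. This event has probability at least $n\pi(1-n\pi)/(2A^2)\ge cn^{1-p/2}x^{-p}$. □

**Proof of Corollary 2.3.** For the upper bound, apply (2.2) with constant weights, $L(t)=(a\log t-C)^+$ and $p/2-1>J(z,a)$. Note that $J(z\sqrt{\log n},a\log n)=J(z,a)\log n$.

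For the lower bound, choose $\tau<1$ with $\tau^{-6}\le1+\eta$. For $l\ge l_0$ put $n_l=\lceil\tau^{-l}\rceil$ and $\mu_l=n_l^{-a}$. Let $V^l$ be independent sequences built as in (4.1) from $n_l$, $\mu_l$ and the constant unit vector on $\{0,\dots,n_l-1\}$. With one independent standard normal sequence $\{Z_i\}$, set
$$X_i=Z_i+\sum_{l\ge l_0}V_i^l,\qquad\varepsilon_i=\sigma\sqrt\tau X_i.$$
By Lemma 4.4(ii), the series converges in every $L^q$, and **(A2)** holds if $l_0$ is large.

Let $\rho_l^*$ be the coefficients of $\{Z_i+V_i^l\}$. We claim that $\rho^*(k)\le\sum_l\rho_l^*(k)$. Take $f_1,f_2$ as in (1.3), with unit variances. Let $\mathcal F_l=\sigma(V^{l_0},\dots,V^l)$, with $\mathcal F_{l_0-1}$ trivial. Given all the $V^l$, the variables $f_1,f_2$ are independent. Orthogonality of martingale differences therefore gives
$$\operatorname{Cov}(f_1,f_2)=\sum_lE\operatorname{Cov}\big(E(f_1\mid\mathcal F_l),E(f_2\mid\mathcal F_l)\mid\mathcal F_{l-1}\big).$$
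Put $\tilde f_u=E(f_u\mid\mathcal F_l,\{Z_i\})$ for $u=1,2$. These two variables are independent given $\mathcal F_l$, so the $l$th conditional covariance equals $\operatorname{Cov}(\tilde f_1,\tilde f_2\mid\mathcal F_{l-1})$. Given $\mathcal F_{l-1}$, they are functions of $\{Z_i+V_i^l\}$ on $S$ and on $T$, respectively. By the Cauchy–Schwarz inequality, the $l$th term is at most $\rho_l^*(k)$ in absolute value. This proves the claim. By Lemma 4.4(i),
$$\rho^*(k)\le C_\tau\sum_{l:\,2n_l>k}\mu_l=O(k^{-a}).$$

Now let $k$ attain the minimum in $J(z,a)$. For large $n$, choose $l$ with $\tau^3n\le n_l\le\tau n$. With probability at least $cn^{-a(k-1)}$, the sequence $V^l$ has an active site $j\in[1,1+(1-\tau)n_l]$ with $K_j=k-1$. The corresponding translate is supported in $[1,n]$.

Given the variables $I,K$ of all the $V^l$, the sum $n^{-1/2}\sum_{i=1}^nX_i$ is centered normal. On the above event its variance is at least $1+\tau(k-1)n_l/n\ge\tau^4k$. By (4.8),
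$$P(|S_n|>\sigma z\sqrt{n\log n})\ge cn^{-a(k-1)-z^2/(2\tau^6k)}\ge cn^{-(1+\eta)J(z,a)}.$$
Finally, $J(z,a)=z^2/2$ if and only if $z^2\le4a$. □

**Proof of Theorem 2.4.** Choose $\beta<1$ with $\beta^3\ge1-\eta$. Split the indices into residue classes modulo $N$. Let $B_l$ be the sum of the $c_i^2$ over the $l$th class, and discard classes with $B_l=0$.

The vector $\xi=(X_i/\sqrt{2B_l})$ indexed by this class has $\rho^-(1)\le e^{-L}$ and $|\xi|^2\le1/2$. Thus $\delta=0$ in Lemma 4.3. If $L_0$ is large, Lemma 4.1 gives $\|W\|_2\le C$. Lemmas 4.3 and 4.2 then give $P(|W|>x)\le Ce^{-\beta^3J(x,L)}$ for all $x\ge0$. The result follows from a union bound and $\sum_l\sqrt{B_l}\le(N\sum_ic_i^2)^{1/2}$. □

**Proof of Theorem 2.5.** The stated order of $h_n$ follows from Lemma 4.2(iii) and $L_n\asymp L(n)$. In particular, $\log(1/h_n)\sim\lambda_n$.

*Upper bound in (i).* The function $E_m(t,\cdot)$ is supported within $C2^{-m}$ of $t$, and its $L^1$ norm is bounded. By **(A4)** and Taylor's formula, the bias on $D$ is
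$$O\big(2^{-ms}+n^{-\min(s,1)}\big)=O(h_n^s).$$
The stochastic part is
$$\sum_j\varphi(2^mt-j)\sum_ia_{ji}\varepsilon_i,\qquad a_{ji}=2^m\int_{(i-1)/n}^{i/n}\varphi(2^mu-j)\,du.$$
At each $t$ only boundedly many $j$ contribute, and $O(2^m)$ contribute on all of $D$. Each such sequence $(a_{ji})_i$ is supported on $N\asymp nh_n$ consecutive indices and has total variation at most $C/N$. Its positive and negative parts, multiplied by $c\sqrt N$, therefore lie in $\mathcal W(N,A)$ for a fixed $A$. By Lemma 4.5, the expected supremum of the stochastic part is $O(x_n/\sqrt{nh_n})=O(h_n^s)$.

*Upper bound in (ii).* Let $\psi(u)=(1-|u|^s)^+$. Then $\int\psi^2=\kappa$; put $\kappa_1=\int\psi$ and $N=\lceil nh_n\rceil$. For multiples $i$ of $\lceil N/\log n\rceil$ with $N<i\le n-N$, define
$$\tilde g(i/n)=\frac{\sum_l\psi(l/N)Y_{n,i+l}}{\sum_l\psi(l/N)}.$$
Extend $\tilde g$ to $D$ by using the nearest of these $O(h_n^{-1}\log n)$ points. The extension adds an error $o(h_n^s)$.

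Since $|u|^s=1-\psi(u)$ on $[-1,1]$, the bias is at most $Hh_n^s(1-\kappa/\kappa_1+o(1))$. By Lemma 4.5 and (2.5), the expected maximal stochastic error is at most
$$(1+o(1))\frac{\sigma x_n\sqrt\kappa}{\kappa_1\sqrt{nh_n}}=(1+o(1))Hh_n^s\frac\kappa{\kappa_1}.$$
Adding the two bounds gives $R_n\le(1+o(1))Hh_n^s$.

*Lower bounds.* If $s\le1$, keep the same $\psi$. If $s>1$, let $\psi$ be a sufficiently small multiple of a smooth function supported on $[-1,1]$ with $\psi(0)>0$. Fix $\tau<1$. Choose an integer $N$, and put $h=N/n$, so that
$$y:=\frac{Hh^s}{\sigma\sqrt\tau}\Big(\sum_i\psi(i/N)^2\Big)^{1/2}\sim\tau^{9/2}x_n.$$
Then $h\asymp h_n$, and $h\sim\tau^{10/(2s+1)}h_n$ if $s\le1$. For large $n$ we have $y\le\tau^4x_n$, so Lemma 4.2 gives
$$J(y,L_n)\le\tau^4\lambda_n.\tag{4.9}$$
Let $k$ attain the minimum in $J(y,L_n)$.

Choose $\nu\asymp1/h$ design points $i_l/n\in D$ at mutual distances at least $(4+2^{1/s})h$. For independent uniform signs $b_l$, put
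$$g(t)=Hh^s\sum_{l=1}^\nu b_l\,\psi\big((t-i_l/n)/h\big).$$
Every such $g$ lies in $\Sigma(s,H)$. For $s\le1$ this holds because $\psi$ has Hölder constant 1 and distinct supports are at least $2^{1/s}h$ apart.

Let $w$ be the unit vector proportional to $(\psi(i/N))_i$. It lies in $\mathcal W(2N,A)$ for a fixed $A\ge2$. Take the errors (4.2) built from $w$, with $2N$ in place of $n$, independent of the signs. After division by $\sigma\sqrt\tau$, the observations are the first $n$ coordinates of
$$y\sum_lb_lw^{(i_l)}+X.$$

Put $\delta=(1-\tau)/(A^2k)$. Call $l$ *masked* if some $j_l\in[i_l,i_l+2\delta N]$ is active and has $K_{j_l}=k-1$. These events depend on disjoint sets of the variables $I_j,K_j$. They are therefore independent, with a common probability $\pi\ge\delta\mu^{k-1}/6$.

Reveal $I$, $K$, and every $\zeta_j$ except the $\zeta_{j_l}$ with $l$ masked. This can only reduce the Bayes risk. Subtract the revealed terms of $V$. The problems of recovering the $b_l$ then become independent Gaussian testing problems on the disjoint intervals $[i_l-N,i_l+2N]$.

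For masked $l$, the means are $\pm yw^{(i_l)}$ and the covariance matrix is
$$\Gamma=\mathrm{Id}+v\,w^{(j_l)}(w^{(j_l)})^{\mathsf T},\qquad v=\tau(k-1).$$
By Lemma 4.4(iv),
$$\langle w^{(i_l)},\Gamma^{-1}w^{(i_l)}\rangle=1-\frac v{1+v}\langle w^{(i_l)},w^{(j_l)}\rangle^2\le\frac1{\tau k}+\frac{1-\tau}k\le\frac1{\tau^2k}.$$
The Bayes error for $b_l$ is thus at least $\alpha=1-\Phi(y/(\tau\sqrt k))$. Since the posterior law of the signs is a product, any procedure recovers all of them with probability at most $(1-\pi\alpha)^\nu$.

For large $n$ we have $1+\log(1/\mu)\le\tau^{-3}L_n$. Using $1/k\ge e^{-(k-1)}$, (4.8) and (4.9), we obtain
$$\pi\alpha\ge ck^{-1}\mu^{k-1}e^{-y^2/(2\tau^3k)}\ge ce^{-\tau^{-3}J(y,L_n)}\ge ce^{-\tau\lambda_n}.$$
As $\log\nu\sim\lambda_n$, it follows that $\nu\pi\alpha\to\infty$.

For an estimator $\tilde g$, guess $b_l$ by the sign of $\tilde g(i_l/n)$. With probability tending to 1, uniformly in $\tilde g$, some guess is wrong. The loss is then at least $Hh^s\psi(0)$. Hence $R_n\ge(1-o(1))Hh^s\psi(0)$. This proves the lower bound in (i), and letting $\tau\uparrow1$ proves the one in (ii). Only strictly stationary members of $\mathcal E^*$ were used. □

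## Appendix A.

**Proof of Lemma 4.2.** Comparing consecutive terms in (1.4) shows that $k$ attains the minimum exactly when
$$2k(k-1)L\le x^2\le2k(k+1)L.$$
On this interval the derivative of $J$ is $x/k\le2\sqrt L$. Moreover, $J/x$ is nondecreasing there and $J/x^2$ is nonincreasing. These facts, continuity and (1.4) give (i) and (ii).

For (iii), note that $J(x,L)\le\lambda$ if and only if $x^2\le\max_k2k\{\lambda-(k-1)L\}$. Positive terms have $k<1+\lambda/L$, so the maximum is at most $2\lambda(1+\lambda/L)$. The choice $k=1+\lfloor\lambda/(2L)\rfloor$ shows that it is at least $\lambda\max\{1,\lambda/(2L)\}$. □

**Proof of Lemma 4.3.** Write $\rho=e^{-L}$ and $T(x)=P(W>x)$, and put
$$\Psi(y)=E\exp\{-((y-W)^+)^2/2\}=\int_0^\infty T(y-t)\,te^{-t^2/2}\,dt.$$

*Step 1. A recursion.* We show that for all real $y$,
$$T(y+2)\le2\Psi(y)^2+2\rho\Psi(y)+5\delta.\tag{A.1}$$
Let $e=(e_j)$ be independent uniform signs, independent of $(\xi,\xi')$. Put
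$$R=\sum_je_j\xi_j,\qquad R'=\sum_je_j\xi_j',\qquad W'=\sum_j\xi_j'.$$
Let $G$ be the complement of the event defining $\delta$. On $G$,
$$E(e^{aR+bR'}\mid\xi,\xi')\le e^{|a\xi+b\xi'|^2/2}\le e^{(a^2+b^2)/2}.$$
Consequently, on $G$ and for all real $u,v$,
$$P(R>u\mid\xi,\xi')\le e^{-(u^+)^2/2},\qquad P(R>u,-R'>v\mid\xi,\xi')\le e^{-((u^+)^2+(v^+)^2)/2}.\tag{A.2}$$
Chebyshev's inequality gives $P(|R|\le2\mid\xi,\xi')\ge1/2$ on $G$. Hence
$$T(y+2)\le\delta+2P(W+R>y,\ W-R>y).\tag{A.3}$$

Given $e$, the variables $W+R=2\sum_{e_j=1}\xi_j$ and $W-R=2\sum_{e_j=-1}\xi_j$ are nondecreasing functions of disjoint sets of coordinates. With $\pi_\pm=P(W\pm R>y\mid e)$, the definition of $\rho^-(1)$ gives
$$P(W+R>y,\ W-R>y\mid e)\le\pi_+\pi_-+\rho\sqrt{\pi_+\pi_-}.$$
By (A.2) and the independence of $W$ and $W'$,
$$E\pi_+\pi_-=P(W+R>y,\ W'-R'>y)\le\Psi(y)^2+\delta.$$
Since $\pi_+$ and $\pi_-$ have the same law, $E\sqrt{\pi_+\pi_-}\le E\pi_+\le\Psi(y)+\delta$. Substitution in (A.3) proves (A.1).

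*Step 2. Solving the recursion.* We may assume $\delta\le1/160$ and $\|W\|_2>0$. Inequality (A.1) is invariant under translation, so from now on let $T$ and $\Psi$ refer to $W-C_0\|W\|_2$. Write $J(x)=J(x^+,L)$. We prove that
$$T(x)\le e^{-\beta J(x)}+10\delta\qquad\text{for all }x.\tag{A.4}$$

Let $y_0=y_0(\beta)$ be a large number, chosen below, and put $C_0=\exp\{(y_0+2)^2/4\}$. For $x\le0$, (A.4) is trivial. For $0\le x\le y_0+2$, it follows from $T(x)\le C_0^{-2}$ and $J(x)\le x^2/2$. It remains to show that if (A.4) holds on $(-\infty,y]$, where $y\ge y_0$, then it holds at $y+2$.

Put $\theta=\sqrt\beta$ and
$$J_\theta(y)=\min_{k\ge1}\Big\{\frac{y^2}{2(k+\theta)}+(k-1)L\Big\}.$$
For $t\ge0$, the Cauchy–Schwarz inequality gives $((y-t)^+)^2/k+t^2/\theta\ge y^2/(k+\theta)$. Thus $\beta J(y-t)+\theta t^2/2\ge\beta J_\theta(y)$. The induction hypothesis and the integral formula for $\Psi$ yield
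$$\Psi(y)\le u+10\delta,\qquad u=(1-\theta)^{-1}e^{-\beta J_\theta(y)}.$$
Since $k+\theta\le k(1+\theta)$ and $k+\theta\le k+1$,
$$J_\theta(y)\ge\frac{J(y)}{1+\theta},\qquad J_\theta(y)\ge J(y)-L.\tag{A.5}$$

Write $2/(1+\theta)=1+2\omega$, where $\omega>0$, and require $(1+2/y_0)^2\le1+\omega$. Lemma 4.2 gives both $J(y+2)\le(1+\omega)J(y)$ and $J(y+2)\le J(y)+4\sqrt L$. Combining these with the two bounds in (A.5), we get
$$u^2e^{\beta J(y+2)}\le(1-\theta)^{-2}e^{-\beta\omega\min(y_0^2/2,\,L)},$$
$$\rho u\,e^{\beta J(y+2)}\le(1-\theta)^{-1}e^{-(1-\beta)L+4\sqrt L}.$$
Choose $y_0$ and $L_0$ so that, for $L\ge L_0$, both right-hand sides are at most $1/256$ and $\rho\le1/16$. Then $u\le1/16$, and (A.1) gives
$$T(y+2)\le2u^2+2\rho u+20\delta(2u+10\delta+\rho)+5\delta\le e^{-\beta J(y+2)}+10\delta.$$
This proves (A.4) and the lemma. □

**Proof of Lemma 4.4.** (i) Each $X_i$ depends on $Z_i$ and on the variables $I_j,K_j,\zeta_j$ in an interval of $2n-1$ indices that moves with $i$. Hence $\rho^*(2n)=0$. We bound $\rho^*(1)$ in three steps.

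*Step 1. One window.* Consider the vector $\mathbf Z+\sqrt{\tau K_0}\,\zeta_0w$ in $\mathbb R^n$, where $\mathbf Z$ is standard normal. Let $f_1,f_2$ be centered functions of disjoint sets of its coordinates, with unit variances. Write $E_k$ for expectation given $K_0=k$, and put $\pi_k=(1-\mu)\mu^k$.

The law $N(0,\mathrm{Id}+\tau ww^{\mathsf T})$ has a density with respect to $N(0,\mathrm{Id})$ whose $L^2$ norm is $c_\tau=(1-\tau^2)^{-1/4}$. The coordinates of $\mathbf Z$ are independent. So the Cauchy–Schwarz inequality gives, for each real $t$,
$$\big|E(f_1f_2)(\mathbf Z+\sqrt\tau\zeta_0w+tw)\big|\le c_\tau\big\{Ef_1^2(\mathbf Z+tw)\,Ef_2^2(\mathbf Z+tw)\big\}^{1/2}.$$
Averaging over $t\sim N(0,\tau(k-1))$, we obtain
$$|E_kf_1f_2|\le c_\tau(E_{k-1}f_1^2\,E_{k-1}f_2^2)^{1/2},\qquad k\ge1.$$
Since $\pi_k=\mu\pi_{k-1}$, it follows that $\sum_{k\ge1}\pi_k|E_kf_1f_2|\le c_\tau\mu$.

Given $K_0=0$, the variables $f_1,f_2$ are independent. Also $|\pi_0E_0f_u|=|Ef_u\mathbf 1\{K_0\ge1\}|\le\sqrt\mu$ for $u=1,2$. Thus $\pi_0|E_0f_1f_2|\le2\mu$. The maximal correlation within one window is therefore at most $(c_\tau+2)\mu$.

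*Step 2. Fixed active sites.* Now let $f_1,f_2$ be unit variance functions of $\{X_i\}$ on disjoint finite sets. Given $I$, the windows of the active sites and the remaining single coordinates are independent. The theorem of Csáki and Fischer [6] (see also [3]) states that, for independent pairs $(U_j,U_j')$, the maximal correlation between $(U_j)_j$ and $(U_j')_j$ is the supremum of those of the pairs. Hence
$$|E\operatorname{Cov}(f_1,f_2\mid I)|\le(c_\tau+2)\mu.\tag{A.6}$$

*Step 3. Random active sites.* Let $f$ be $f_1$ or $f_2$, and put
$$F(I)=E(f\mid I),\qquad\Delta_i(I)=E(f\mid I)-E(f\mid I,K_i=0).$$
Given $I$, the standardized indicators of the events $\{K_i=0\}$ are orthonormal. Bessel's inequality gives
$$\sum_i\Delta_i(I)^2\le\frac\mu{1-\mu}\operatorname{Var}(f\mid I).\tag{A.7}$$

Let $I^{j,0}$ and $I^{j,1}$ be obtained from $I$ by setting $I_j$ to 0 and 1. Passing from $I^{j,0}$ to $I^{j,1}$ may activate $j$, and may deactivate at most one site $i\in(j,j+n)$. Nothing else changes. Deactivating a site has the same effect on $X$ as setting its $K$ to zero. Therefore
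$$F(I^{j,1})-\Delta_j(I^{j,1})=F(I^{j,0})-\Delta_i(I^{j,0}),$$
where the last term is omitted if no site is deactivated. The Efron–Stein inequality now gives
$$\begin{aligned}
\operatorname{Var}F&\le\frac2n\Big(1-\frac1n\Big)\sum_jE\Big[\Delta_j(I^{j,1})^2+\sum_{j<i<j+n}\Delta_i(I^{j,0})^2\Big]\\
&\le2\sum_jE\Delta_j(I)^2+\frac2n\sum_j\sum_{j<i<j+n}E\Delta_i(I)^2\le4\sum_iE\Delta_i(I)^2 .
\end{aligned}$$
The second line uses $P(I_j=1)=1/n$ in the first sum and $P(I_j=0)=1-1/n$ in the second. By (A.7), $\operatorname{Var}F\le8\mu$. Together with (A.6), this yields $|\operatorname{Cov}(f_1,f_2)|\le(c_\tau+10)\mu$.

(ii) The variables $\mathbf 1\{j\text{ active}\}\sqrt{\tau K_j}\zeta_j$ are uncorrelated, with variance at most $2\mu/n$. By Young's inequality,
$$\operatorname{Var}\Big(\sum_ia_iV_i\Big)\le\frac{2\mu}n\Big(\sum_i|w_i|\Big)^2\sum_ia_i^2\le2\mu\sum_ia_i^2.$$
At most one active site contributes to $V_i$. Hence $E|V_i|^q\le EK_0^{q/2}\,E|\zeta_0|^q\le C\mu$, with $C$ depending only on $q$.

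(iii) A site is active with probability $n^{-1}(1-1/n)^{n-1}\ge1/(3n)$. The interval contains at least $\delta n$ integers, and at most one of them is active. Finally, $P(K_j=k-1)\ge\mu^{k-1}/2$.

(iv) The sequence $w-w^{(j)}$ has supremum norm at most $A/\sqrt n$ and $\ell^1$ norm at most $jA/\sqrt n$. Thus $1-\langle w,w^{(j)}\rangle^2\le|w-w^{(j)}|^2\le A^2j/n$. □

**Proof of Lemma 4.5.** Fix $\theta>1$ and choose $\eta>0$ with $(1-2\eta)\theta>1$. Since $L(N)/L_n\to1$, Lemma 4.2 gives, for large $n$ and $x\ge x_n$,
$$(1-\eta)J(x,L(N))\ge(1-2\eta)\lambda_nx/x_n.$$
By (2.2) and a union bound,
$$\sigma^{-1}E\max_l|T_l|\le\theta x_n+C\nu\int_{\theta x_n}^\infty\Big(e^{-(1-2\eta)\lambda_nx/x_n}+N^{1-p/2}x^{-p}\Big)dx.$$
The exponential term contributes $o(x_n)$, by the choice of $\eta$. The other term tends to zero, because
$$\nu N^{1-p/2}\le n^{\{1-s(p-2)\}/(2s+1)+o(1)}$$
and $p>2+1/s$. Letting $\theta\downarrow1$ completes the proof. □
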